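# Optimal Convergence Rates for ICE-Learning Numerical Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garg, Löding, Madhusudan and Neider proved that Boolean combinations of octagonal constraints have a consistent, strongly convergent ICE-learner. Their theorem does not say how many rounds convergence takes. We determine the optimal rate for every DNF template. Consider $n$ variables and constants bounded by $M$. Let $\rho$ be the size of the largest staircase that fits into the template, and let $d=\min(n,\rho)$. We give a single consistent learner, which knows neither the template nor $M$ and uses no constraint solver, that converges within $(O(n^2M/d))^d$ rounds. Every learner, even a randomized one with arbitrary conjectures, needs $\Omega(M^d)$ rounds, and $(\Omega(n^2M/d))^d$ rounds when $n\ge 2d$. We also determine the cost of requiring the final invariant to fit the template. With $k\ge2$ disjuncts of $m\ge2$ atoms each and $n\ge km$, this requirement changes the optimal exponent of $M$ from $\min(k,m)$ to $k+m-2$.

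## 1. Introduction

In the ICE framework of Garg et al. [9], a learner proposes invariants for a program that it cannot see. A teacher refutes each wrong proposal with an example, a counter-example or an implication. Each round costs a call to a verifier, so the number of rounds is a basic measure of a learner.

The central result of [9] for numerical programs (Theorem 5.1 there) concerns DNF formulas over octagonal constraints. Their learner enumerates templates and bounds on the constants, and asks a constraint solver for an instance that agrees with the sample. The theorem states that this learner is consistent and *strongly convergent*: if some such formula is an adequate invariant, it finds an invariant after finitely many rounds, whatever the teacher answers. We strengthen finite convergence to convergence at the optimal rate.

**Rates of convergence**

The *shape* of a template is the list $\tau=(m_1\ge\dots\ge m_k)$ of the numbers of atoms in its disjuncts. Put $m_{k+1}=0$ and define the *staircase number*

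$$\rho(\tau)=\min_{0\le p\le k}\,(p+m_{p+1}).$$

This is the largest $r$ such that the staircase $(r,r-1,\dots,1)$ fits inside $\tau$. Let $d=\min(n,\rho(\tau))$. We prove the following.

- One deterministic, consistent learner converges within $64\,(200\,n^2M/d)^d$ rounds, simultaneously for all $\tau$ and $M$ (Theorem 4.3). Its running time is polynomial in this bound and the length of the teacher's answers.
- Every learner needs $\frac12(2M)^d$ rounds, and $\frac12\big(n^2M/(4d)\big)^d$ rounds if $n\ge2d$ (Theorem 5.3). Thus the exponent of $M$ is always exactly $d$. For $n\ge 2d$, the base is also determined up to an absolute constant.
- For the $k\times m$ template with $k,m\ge2$ and $n\ge km$, proposing an arbitrary consistent instance, as in [9], takes $\Theta(M^{k+m-1})$ rounds in the worst case. The best learner that must end with an instance of the template has exponent $k+m-2$ (Theorem 6.1).
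- The optimal exponent is $\min(n,\lceil s/2\rceil)$ for arbitrarily nested formulas with $s$ atoms. It is $\min(n,k)$ for templates with $k$ disjuncts if the teacher may return Horn clauses (Corollaries 5.4 and 5.5).

**Related Work**

Convergence theorems followed [9] for decision trees [10], for Horn constraints [4] and for abstract synthesis frameworks [13]. These guarantee termination and do not determine optimal rates.

Three upper bounds follow from known algorithms. First, Houdini [8] learns $k$-CNF formulas in the ICE model [9, Section 4]. Combined with the classical rewriting of $k$-term DNF as $k$-CNF [15], it gives exponent $k$. Second, the dual of Houdini, due to Lahiri and Qadeer [12], gives exponent $m_1$. Third, identifying points that satisfy the same atoms, as is done in [10], leads to exponent $n$. Our learner uses all three ideas. Its new ingredient is to nest the first algorithm inside the second. For rectangular templates the known algorithms already attain the right exponent, and our contribution is the lower bound. For other shapes, $\min(n,k,m_1)$ can be arbitrarily large while $d=2$.

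The closest lower bounds are those of Feldman, Immerman, Sagiv and Shoham [5]. They prove exponential query lower bounds for propositional CNF and DNF invariants, and show that implications are less informative than labeled examples. They do not treat the dependence on numerical constants or on the shape of a template. The polynomial upper bounds of [6, 7] assume a condition on the program and use bounded reachability queries, which an ICE teacher does not answer.

With labeled counter-examples, unions of a constant number of boxes are learnable in time polynomial in $n$ and $\log M$ [2]; see also [3]. Our bounds show that implications rule out such a rate. Our counting lemma adapts Angluin's approximate fingerprints [1]. The ordered configuration to which we first apply it is a ladder in the sense of Hodges [11].

## 2. Illustrative Examples

Consider a two-digit counter in base $W$ that stops at a position $(a,b)$ hidden from the learner.

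```
x := 0; y := 0;
while ((x,y) != (a,b)) {
  if (y < W-1) then y := y+1 else { x := x+1; y := 0 }
}
```

Suppose that $(a,b)$ precedes $(W-1,W-1)$, and that we wish to prove the latter unreachable. The formula $x\le a-1\vee(x\le a\wedge y\le b)$, of shape $(2,1)$, is an adequate invariant. Any conjecture that contains the first position and excludes the last must cut some step of the full counter. The teacher can report that step unless it starts at $(a,b)$, and the report excludes only one value of $(a,b)$. So about $W^2$ rounds are needed. A counter with $d$ digits leads to the staircase $(d,\dots,1)$.

Now consider an invariant saying that a list of bounds holds unless some escape condition does:

$$(x_1\le c_1\wedge\dots\wedge x_s\le c_s)\ \vee\ y_1\le c'_1\ \vee\dots\vee\ y_{s-1}\le c'_{s-1}.$$

Its DNF and its CNF both have width $s$, so Houdini and its dual give bounds of order $M^s$. Its staircase number is $2$ for every $s\ge2$, and our learner needs only $O(n^4M^2)$ rounds.

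## 3. ICE-Learning and Octagonal Templates

The domain is $\mathbb Z^n$. An *item* is an example $y$, a counter-example $x$, or an implication $x\to y$. A set $H$ *violates* these items if, respectively, $y\notin H$; $x\in H$; or $x\in H$ and $y\notin H$. Otherwise $H$ *satisfies* the item. A *target description* is a set of items, and a *solution* is a set that satisfies all of them.

In each round the learner submits a set $H$. The teacher accepts $H$ if it is a solution, and otherwise returns one violated item of the target description. The items returned so far form the *sample*. A learner is *consistent* if every submitted set satisfies the current sample. This is the iterative model of [9].

A *form* is one of the $2n^2+1$ expressions $0$, $\pm x_i$, $\pm x_i\pm x_j$ with $i<j$. For an integer $M\ge1$, an *$M$-atom* is a constraint $\ell\le c$, where $\ell$ is a form and $c\in[-M,M]$ is an integer. The number of $M$-atoms is

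$$B=(2n^2+1)(2M+1)\le 9n^2M.$$

We identify formulas with the sets they define. For a shape $\tau$ with $k\ge1$ and all $m_i\ge1$, the class $\mathrm{Oct}(n,\tau,M)$ consists of the formulas $\bigvee_{i\le k}\bigwedge_{j\le m_i}\alpha_{ij}$ over $M$-atoms. Since $0\le0$ and $0\le-1$ are atoms, disjuncts may be shortened or omitted.

Write $S(B,d)=\sum_{i\le d}\binom Bi$. We use two standard facts: $S(B,d)\le(eB/d)^d$ for $1\le d\le B$, and $B$ hyperplanes cut $\mathbb R^n$ into at most $S(B,n)$ open regions (see [14]). For $1\le d\le n$, put

$$\beta(d,M)=4\,(50\,n^2M/d)^d .$$

## 4. A Learner with Optimal Convergence

We first describe two procedures with fixed parameters. Each maintains a conjecture and updates it when given an item that the conjecture violates. Each may also *fail*, which signals that its parameters were unsuitable.

### 4.1 Nested elimination

Fix $p,q\ge0$. Let $\mathcal K$ be the set of *clauses*, which are the disjunctions of at most $p$ $M$-atoms. This includes the empty disjunction $\emptyset$. Let $\mathcal G$ be the set of *guards*, which are the conjunctions of at most $q$ $M$-atoms, together with $\emptyset$. A *$(p,q,M)$-set* is a set $U\cup V$, where $U$ is an intersection of clauses and $V$ is a union of guards.

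Houdini would approximate $U$ from below, and its dual would approximate $V$ from above. Running them side by side leaves an ambiguity: an implication $x\to y$ may mean that $x$ should leave $V$, or that $y$ should enter $U$. We resolve it by keeping one approximation of $U$ for each guard, valid on the assumption that this guard is part of $V$.

The procedure $\mathrm{Nest}(p,q,M)$ maintains a set of *live* guards, and a set $\mathcal K_g\subseteq\mathcal K$ for each live $g$. Initially all guards are live and $\mathcal K_g=\mathcal K$. Its conjecture is

$$H=\bigcup_{g\text{ live}}H_g,\qquad H_g=g\cup\bigcap\mathcal K_g ,$$

where an empty intersection is $\mathbb Z^n$. A violated item is handled as follows.

1. For an example $y$, choose any live $g$, and remove from $\mathcal K_g$ all clauses that exclude $y$.
2. For an implication $x\to y$, choose a live $g$ with $x\in H_g$, and remove from $\mathcal K_g$ all clauses that exclude $y$.
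3. For a counter-example $x$, choose a live $g$ with $x\in H_g$, and discard $g$.

The procedure fails when no guard is live.

**Lemma 4.1.** *Let $1\le p+q\le n$. Every run of $\mathrm{Nest}(p,q,M)$ has at most $\beta(p+q,M)$ conjectures. If some $(p,q,M)$-set satisfies all the items it receives, the procedure does not fail.*

*Proof.* In cases 1 and 2 we have $y\notin H\supseteq\bigcap\mathcal K_g$, so at least one clause is removed. Hence every update decreases $\sum_{g\text{ live}}(|\mathcal K_g|+1)$. This integer is positive as long as the procedure has not failed. With $d=p+q$, its initial value is at most

$$(S(B,q)+1)(S(B,p)+1)\le4\,S(B,p)\,S(B,q)\le 4\,S(2B,d)\le4(2eB/d)^d\le\beta(d,M).$$

Now suppose that $I=U\cup V$ satisfies all items received, where $U=\bigcap\mathcal K^*$ and $V=\bigcup\mathcal G^*$. We may assume $\emptyset\in\mathcal G^*$, so $\mathcal G^*$ is nonempty. It suffices to show by induction that

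$$\text{every } g\in\mathcal G^*\text{ is live and has }\mathcal K^*\subseteq\mathcal K_g. \tag{1}$$

This holds initially. It implies $V\subseteq H$, and $H_g\subseteq I$ for all $g\in\mathcal G^*$. An update can affect (1) only if the chosen guard $g$ lies in $\mathcal G^*$, so assume that it does.

Case 3 cannot occur, because there $x\notin I\supseteq H_g$. In case 1 we have $y\in I$. In case 2 we have $x\in H_g\subseteq I$, so again $y\in I$. In both cases $y\notin H\supseteq V$, and therefore $y\in U$. So no clause of $\mathcal K^*$ is removed. ∎

### 4.2 Marking cells

An *$M$-cell* is an equivalence class of points that satisfy the same $M$-atoms. It is defined by a conjunction of atoms and negated atoms. Distinct cells lie in distinct regions of the hyperplanes $\ell=c+\frac12$ with $\ell\ne0$ and $|c|\le M$. So there are at most $S(B,n)$ cells.

The procedure $\mathrm{Cell}(M)$ conjectures the union of the marked cells, starting with none marked. Given an example $y$ or an implication $x\to y$, it marks the cell of $y$. Given a counter-example, it fails.

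**Lemma 4.2.** *Every run of $\mathrm{Cell}(M)$ has at most $\beta(n,M)$ conjectures. If some union $I$ of $M$-cells satisfies all the items it receives, the procedure does not fail.*

*Proof.* Every update that does not fail marks a new cell, and $S(B,n)+1\le\beta(n,M)$. Suppose that the conjecture is contained in $I$, as it is initially. Then a violated item cannot be a counter-example, and its point $y$ lies in $I$. So the next conjecture is also contained in $I$. ∎

### 4.3 Convergence

We now remove the parameters. There is one *process* for each pair $(p,q)$ with $1\le p+q\le n$. It has *degree* $p+q$ and runs $\mathrm{Nest}(p,q,M')$ for $M'=1,2,4,\dots$, doubling $M'$ after each failure. The pair $(0,0)$ names one more process, of degree $n$, which runs $\mathrm{Cell}(M')$ in the same way.

The learner works in slots $r=1,2,\dots$. Each $r$ can be written uniquely as

$$r=2^p\big(2^{q+1}(2h-1)-1\big),\qquad p,q\ge0,\quad h\ge1,$$

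and slot $r$ belongs to the pair $(p,q)$. Thus this pair owns one slot in every $2^{p+q+2}$ consecutive slots.

The slot is skipped if $p+q>n$. It is also skipped if $r<\beta(d,M')$, where $d$ and $M'$ are the degree and the current bound of the process. Otherwise the process takes a *turn*:

- If its conjecture violates an item of the sample, it receives that item, and the teacher is not called.
- If not, the conjecture is submitted. The learner stops if it is accepted. Otherwise the returned item is added to the sample and passed to the process.

Each procedure is initialized only at its first turn.

Every submitted conjecture is consistent by construction. To bound the number of slots, suppose that the target description has a solution $I$ of one of two kinds:

- (A) $I$ is a $(p,q,M)$-set, and $d=p+q$ satisfies $1\le d\le n$;
- (B) $I$ is a union of $M$-cells, and $d=n$.

Let $M^*<2M$ be the least power of two with $M^*\ge M$, and let $T=\beta(d,M^*)$. By Lemma 4.1 or 4.2, the corresponding process never goes beyond the bound $M^*$. It therefore takes at most

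$$\beta(d,1)+\beta(d,2)+\beta(d,4)+\dots+\beta(d,M^*)\le2T$$

turns. It skips none of its slots $r\ge T$, and it owns at least one slot in every $2^{d+2}$. Hence the learner stops within

$$T+2^{d+2}\cdot2T\ \le\ 2^{d+4}\,T\ \le\ 64\,(200\,n^2M/d)^d \tag{2}$$

slots. Each slot contains at most one round. By the skipping rule, a procedure that takes a turn in slot $r$ stores at most $r$ guards, clauses or cells. The sample at that point has at most $r$ items. So the slot takes time polynomial in $r$, $n$ and the length of the items.

Even if the target description has no solution, the learner submits a next conjecture whenever some set satisfies the current sample. Indeed, the intersection of that set with the points occurring in the sample also satisfies it. This finite set is a union of $M$-cells for large $M$, so the cell process cannot be refuted forever from the sample alone.

Finally, let $I\in\mathrm{Oct}(n,\tau,M)$. Choose $p$ with $p+m_{p+1}=\rho(\tau)$, and put $q=m_{p+1}$. By distributivity, the union of the first $p$ disjuncts of $I$ is an intersection of clauses with at most $p$ atoms. Each remaining disjunct has at most $q$ atoms. So $I$ is a $(p,q,M)$-set, and (A) applies if $\rho(\tau)\le n$. Otherwise we use (B), which covers every Boolean combination of $M$-atoms. We have proved the following.

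**Theorem 4.3.** *There is a deterministic, consistent ICE-learner, given only $n$, with the following property. For all $\tau$ and $M$, if the target description has a solution in $\mathrm{Oct}(n,\tau,M)$, then against every teacher the learner finds a solution within*

$$64\,(200\,n^2M/d)^d\ \text{ rounds},\qquad d=\min(n,\rho(\tau)).$$

*Its conjectures are Boolean combinations of octagonal constraints. Its total running time is polynomial in this bound and the maximal length of an item returned.*

## 5. Matching Lower Bounds

In this section the learner may know $\tau$ and $M$, use randomness and unlimited computation, and submit arbitrary subsets of $\mathbb Z^n$.

For later use, we state the counting argument for a learner that must have a member of a given family $\mathcal H$ accepted. If a set outside $\mathcal H$ is accepted, the interaction continues. Ordinary ICE-learning is the case where $\mathcal H$ contains all sets.

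**Lemma 5.1.** *Let $Q$ be a countable set of items such that every member of $\mathcal H$ violates an item of $Q$. Let $I_1,\dots,I_L$ be sets such that each item of $Q$ is violated by at most $w\ge1$ of them. Then for every learner there are a target description with some $I_u$ as a solution, and a teacher for it, such that the expected number of rounds until a member of $\mathcal H$ is accepted is at least $L/(2w)$.*

*Proof.* Enumerate $Q$. For $Q'\subseteq Q$, let the teacher for $Q'$ return the first violated item of $Q'$, and accept if there is none. Let $Q_u$ consist of the items of $Q$ that $I_u$ satisfies.

Fix the learner's random choices and run it for $r$ rounds against the teacher for $Q$. No member of $\mathcal H$ is accepted. For all but at most $rw$ indices $u$, every item returned lies in $Q_u$. For each such $u$, the teacher for $Q_u$ gives the same $r$ answers, so the learner needs more than $r$ rounds against it.

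For uniformly random $u$, the expected number of rounds is therefore at least

$$\sum_{r\ge0}\max(0,1-rw/L)\ \ge\ L/(2w).$$

Average over the learner's random choices, and then fix the worst $u$. ∎

Next we encode the digits of a counter by atoms.

**Lemma 5.2.** *Let $1\le d\le n$. For $W=2M$, there are points $z(t)$ for $t\in\{0,\dots,W-1\}^d$, and $M$-atoms $\alpha_{j,v}$ for $1\le j\le d$ and $0\le v\le W$, such that*

$$z(t)\in\alpha_{j,v}\iff t_j<v .$$

*If $n\ge2d$, the same holds for some $W\ge n^2M/(4d)$.*

*Proof.* For $W=2M$, let $z(t)$ have $x_j=t_j+1-M$, and let $\alpha_{j,v}$ be $x_j\le v-M$. Unused variables are $0$.

If $n\ge2d$, put $a=\lfloor n/(2d)\rfloor$, $b=\lceil n/2\rceil$, $\Delta=2M+1$ and $W=ab\Delta-1$. Since $a\ge n/(4d)$, we have $W\ge2abM\ge n^2M/(4d)$. Since $da+b\le n$, we can choose distinct variables $x_{j,g}$ and $y_h$ for $1\le j\le d$, $0\le g<a$ and $0\le h<b$. Define $z(t)$ by

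$$x_{j,g}=t_j+1-M-\Delta bg,\qquad y_h=\Delta h .$$

Write $v=\Delta(bg+h)+r$ with $0\le r<\Delta$, and let $\alpha_{j,v}$ be $x_{j,g}-y_h\le r-M$. This is an $M$-atom, and at $z(t)$ it says $t_j+1\le v$. ∎

**Theorem 5.3.** *Let $d=\min(n,\rho(\tau))$. For every learner there are a target description with a solution in $\mathrm{Oct}(n,\tau,M)$, and a teacher for it, that force at least $\frac12(2M)^d$ rounds in expectation. If $n\ge2d$, the same holds with the bound $\frac12\big(n^2M/(4d)\big)^d$.*

*Proof.* Take $W$, $z$ and $\alpha$ from Lemma 5.2. For $u\in\{0,\dots,W-1\}^d$, let

$$I_u=\bigvee_{j=1}^d\Big(\alpha_{j,u_j}\wedge\bigwedge_{i<j}\alpha_{i,u_i+1}\Big).$$

The disjuncts have $1,\dots,d$ atoms. The definition of $\rho$ gives $d\le k$, and $m_i\ge d-i+1$ for $i\le d$. So $I_u\in\mathrm{Oct}(n,\tau,M)$.

We have $z(t)\in I_u$ exactly when some $j$ has $t_j<u_j$ and $t_i\le u_i$ for all $i<j$. Equivalently, $t$ is lexicographically smaller than $u$.

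Let $Q$ consist of the following items:

- the example $z(0,\dots,0)$;
- for each $t\ne0$, the implication $z(t^-)\to z(t)$, where $t^-$ is the lexicographic predecessor of $t$;
- the counter-example $z(W-1,\dots,W-1)$.

No set satisfies all of $Q$. Among the sets $I_u$, only $I_0$ violates the example, only $I_t$ violates the implication ending at $z(t)$, and none violates the counter-example. Lemma 5.1 with $L=W^d$ and $w=1$ gives both bounds. ∎

The same tools settle two neighbouring problems. In both statements, $M$ grows while the other parameters are fixed.

**Corollary 5.4.** *For formulas built by $\wedge$ and $\vee$ from at most $s$ occurrences of $M$-atoms, the optimal number of rounds is $\Theta(M^d)$ with $d=\min(n,\lceil s/2\rceil)$. The learner of Theorem 4.3 attains it.*

*Proof.* We claim that a formula with $s$ atoms has a CNF of width at most $a$ and a DNF of width at most $b$, for some $a,b\ge1$ with $a+b\le s+1$. This is clear for an atom. For a disjunction of two formulas, take $a=a_1+a_2$ and $b=\max(b_1,b_2)$. If, say, $b=b_1$, then $a+b\le(s_1+1)+s_2$. Conjunctions are dual.

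Hence $\min(a,b)\le\lceil s/2\rceil$, and the formula is a $(\lceil s/2\rceil,0,M)$-set or a $(0,\lceil s/2\rceil,M)$-set. It is also a union of $M$-cells. So (2) gives the upper bound.

For the lower bound, the sets in the proof of Theorem 5.3 can be written with $2d-1\le s$ atoms:

$$I_u=\alpha_{1,u_1}\vee\big(\alpha_{1,u_1+1}\wedge(\alpha_{2,u_2}\vee(\cdots\wedge\alpha_{d,u_d}))\big).\qquad∎$$

In Horn-ICE learning [4], an item has the form $x^1\wedge\dots\wedge x^r\to y$, where the head $y$ is a point or *false*. A set violates the item if it contains all the points $x^i$ but not the head. No set contains *false*.

**Corollary 5.5.** *If the teacher may return Horn items, the optimal number of rounds for $\mathrm{Oct}(n,\tau,M)$ is $\Theta(M^d)$ with $d=\min(n,k)$.*

*Proof.* The upper bound is the usual Houdini argument. A solution $I$ in the class is an intersection of clauses with at most $k$ atoms. Start with all such clauses and conjecture their intersection. While the clauses of $I$ are present, the conjecture is contained in $I$. So the head of any returned item is a point of $I$ outside the conjecture. Remove the clauses that exclude this point; none of them is a clause of $I$. This takes $O(M^k)$ rounds. Marking cells in the same way takes $O(M^n)$ rounds.

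For the lower bound, take $W=2M$ in Lemma 5.2 and let $J_u=\bigvee_{j\le d}\alpha_{j,u_j}$, which lies in the class. Then $z(t)\notin J_u$ exactly when $u\le t$ coordinatewise. For each $t$, take the item

$$\bigwedge_{j:\,t_j>0}z(t-e_j)\ \to\ z(t),$$

where $e_j$ is the $j$th unit vector. The set $J_u$ violates it exactly when $u=t$. Add the counter-example $z(W-1,\dots,W-1)$, which no $J_u$ violates. By induction on $\sum_j t_j$, a set that satisfies the displayed items contains every $z(t)$, and so violates the counter-example. The proof of Lemma 5.1 does not depend on the form of the items, and it gives $W^d/2$ rounds. ∎

## 6. Learning within the Template

The learner of Section 4 may return a formula much larger than the template. We now show that, in general, the optimal rate cannot be reached with an answer that fits the template. A *$k\times m$ formula* is a disjunction of $k$ rows, each a conjunction of $m$ atoms. Let $\mathcal T$ be the set of $k\times m$ formulas over $M$-atoms, counted as arrays of atoms.

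**Theorem 6.1.** *Fix $k,m\ge2$ and $n\ge km$, and consider target descriptions with a solution in $\mathcal T$.*

*(a) Every consistent learner with conjectures in $\mathcal T$ takes $O(M^{k+m-1})$ rounds. Some such learner takes $(2M+1)^{k+m-1}$ rounds on some run.*

*(b) Some consistent learner with conjectures in $\mathcal T$ always takes $O(M^{k+m-2}\log M)$ rounds.*

*(c) Every learner that must have a $k\times m$ formula accepted needs $\Omega(M^{k+m-2})$ expected rounds in the worst case. This holds even if it is randomized, its intermediate conjectures are arbitrary sets, and its final formula has unbounded constants.*

Part (a) describes the learner of [9] while it works on this template, since that learner takes any model its solver returns. With two disjuncts of $m$ atoms, the exponent is thus $m+1$ for arbitrary consistent choices, $m$ for the best learner that ends in the template, and $2$ for the learner of Theorem 4.3.

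### 6.1 Hooks

A *hook* is a tuple $(i;j_1,\dots,j_k)$ consisting of a row $i$ and one position $j_h$ in each row $h$. It covers row $i$ and the positions $(h,j_h)$, which makes $k+m-1$ positions in all. There are $km^k$ hooks.

Suppose that $\varphi\in\mathcal T$ violates $x\to y$. Choose a row $i$ that $x$ satisfies, and in each row $h$ an atom $j_h$ that $y$ falsifies. For an example or a counter-example, choose the missing part arbitrarily. The resulting hook has the following property.

> $(*)$ A formula violates the same item if it has the same atoms as $\varphi$ at all positions $(h,j_h)$, and its row $i$ is implied by row $i$ of $\varphi$.

*Proof of (a).* By $(*)$ and consistency, no two rejected conjectures yield the same hook with the same atoms on it. So there are at most $km^kB^{k+m-1}$ rejections.

For the long run, name $km$ of the variables $x_{ij}$. Let $a$ range over the assignments of integers in $[-M,M]$ to the positions of the first row and first column, and put

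$$\varphi_a=\Big(\bigwedge_{j}x_{1j}\le a_{1j}\Big)\vee\bigvee_{i\ge2}x_{i1}\le a_{i1}.$$

Define an implication $f_a$ as follows. Its source has $x_{1j}=a_{1j}$ for all $j$, and all other coordinates $M+1$. Its destination has $x_{i1}=a_{i1}+1$ for all $i$, and all other coordinates $-M$. Then $\varphi_c$ violates $f_a$ exactly when $c_{1j}\ge a_{1j}$ for all $j$ and $c_{i1}\le a_{i1}$ for all $i$. In that case either $c=a$ or $\sigma(c)>\sigma(a)$, where

$$\sigma(a)=\sum_{j\ge2}a_{1j}-\sum_{i\ge2}a_{i1}.$$

List the assignments by nonincreasing $\sigma$, and let the target description consist of all $f_a$ except the last. The learner may propose the formulas $\varphi_a$ in this order, with the teacher answering $f_a$. Each formula satisfies all earlier items, and only the last is a solution. ∎

*Proof of (b).* Let $V\subseteq\mathcal T$ be the nonempty set of formulas that satisfy the sample. Put

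$$\Gamma=(2n^2+1)B^{k+m-2},\qquad \theta=|V|/(km^k\,\Gamma).$$

For each hook $\eta=(i;j_1,\dots,j_k)$, fix a position $\pi=(i,j)$ with $j\ne j_i$. Group the members of $V$ by their form at $\pi$ and their atoms at the other $k+m-2$ positions of $\eta$. There are at most $\Gamma$ groups. Let $N_\eta(\varphi)$ count the members of the group of $\varphi$ whose constant at $\pi$ is at least that of $\varphi$.

Each group has fewer than $\theta$ members with $N_\eta<\theta$. Indeed, if there are any, the one with the least constant at $\pi$ counts all of them. Summing over groups and hooks, fewer than $|V|$ formulas have $N_\eta<\theta$ for some $\eta$. The learner submits any other member $\varphi$ of $V$.

If $\varphi$ is rejected, let $\eta$ be the hook obtained from the returned item. By $(*)$, all formulas counted by $N_\eta(\varphi)$ violate that item. So each rejection removes at least a $1/(km^k\Gamma)$ fraction of $V$. Initially $|V|=B^{km}$, so there are at most $km^k\,\Gamma\cdot km\ln B$ rejections. ∎

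### 6.2 A lower bound for template invariants

We use only points at which all variables other than the $km$ variables $x_{ij}$ are zero. Substituting zero for a variable turns atoms into atoms, so we may assume $n=km$ and view points as matrices. For an integer matrix $c$, let

$$I_c=\bigvee_{i\le k}\ \bigwedge_{j\le m}x_{ij}\le c_{ij}.$$

Let $I^-$ and $I^+$ be the sets obtained when all entries of $c$ are $-M$ and $M$, respectively. We first show that examples and counter-examples can force an arbitrary $k\times m$ formula into this form.

**Lemma 6.2.** *Let $\varphi$ be a $k\times m$ formula with arbitrary integer constants. If $I^-\subseteq\varphi\subseteq I^+$, then $\varphi=I_a$ for a matrix $a$ with entries in $[-M,M]$.*

*Proof.* Let $A\ge M$ be an integer bounding the absolute values of the constants of $\varphi$. Let $Z_i$ be the set of points with even coordinates whose entries in row $i$ lie in $\{-2A,-6A\}$ and whose other entries are at least $10A$. Then $Z_i\subseteq I^-\subseteq\varphi$.

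For $i\ne h$, the midpoint of a point of $Z_i$ and a point of $Z_h$ is an integer point with all entries at least $2A$. It lies outside $I^+$. By convexity, no disjunct of $\varphi$ meets two of the sets $Z_i$. There are $k$ disjuncts and $k$ such sets, so we can number the disjuncts $T_1,\dots,T_k$ with $Z_i\subseteq T_i$. No atom of $T_i$ has a positive coefficient outside row $i$, because each such coordinate can be increased without bound within $Z_i$.

Fix $i$ and $j$. Let $z\in Z_i$ have entry $-2A$ at $(i,j)$, entries $-6A$ in the rest of row $i$, and entries $10A$ elsewhere. Obtain $z'$ by changing the entry at $(i,j)$ to $2A$. Then $z'\notin I^+$, so some atom $\ell\le c$ of $T_i$ has

$$\ell(z)\le c<\ell(z'),\qquad |c|\le A.$$

Hence $x_{ij}$ has coefficient $+1$ in $\ell$. We rule out a second variable in $\ell$.

- If it lies outside row $i$, its coefficient is $-1$, and $\ell(z')=-8A<c$.
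- If it lies in row $i$ with coefficient $+1$, then $\ell(z')=-4A<c$.
- If it lies in row $i$ with coefficient $-1$, then $\ell(z)=4A>c$.

So $T_i$ contains an atom $x_{ij}\le a_{ij}$ for every $j$. These fill its $m$ positions, and thus $\varphi=I_a$.

Finally, consider points whose entries outside row $i$ are all $A+1$. Taking row $i$ to be constantly $-M$ gives a point of $I^-\subseteq I_a$, so $a_{ij}\ge-M$. Taking it to be row $i$ of $a$ gives a point of $I_a\subseteq I^+$, so $a_{ij}\le M$. ∎

*Proof of Theorem 6.1(c).* Call an integer matrix $c$ with entries in $[-M,M]$ *balanced* if every row mean and every column mean equals its overall mean $\bar c$. We apply Lemma 5.1 to the sets $I_c$ with $c$ balanced, taking $\mathcal H$ to be the family of all $k\times m$ formulas.

*There are many balanced matrices.* Let $r=\lfloor M/(km)\rfloor$. Choose the upper left $(k-1)\times(m-1)$ entries in $[-r,r]$, and complete the matrix so that all row and column sums are zero. Then add one integer from $[-r,r]$ to every entry. The entries have absolute value at most $((k-1)(m-1)+1)\,r\le M$. Different choices give different matrices, since the added integer is the mean. As $2r+1\ge M/(km)$, the number of balanced matrices is

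$$L\ \ge\ \big(M/(km)\big)^{(k-1)(m-1)+1}.$$

*Few of them share a row and a column.* Prescribe row $i$ and column $j$ of a balanced matrix. This fixes its mean, and hence all its row and column sums. Choose $i'\ne i$ and $j'\ne j$. The entries outside rows $i,i'$ and columns $j,j'$ then determine the rest. So the number of completions is at most

$$w=(2M+1)^{(k-2)(m-2)}.$$

*The items.* Put into $Q$ all points of $I^-$ as examples, and all points outside $I^+$ as counter-examples. No balanced $I_c$ violates these.

For every integer matrix $a$ with entries in $[-M,M]$, choose a row $i$ of largest mean and a column $j$ of smallest mean. Put into $Q$ the implication $x\to y$ defined as follows. The point $x$ agrees with $a$ in row $i$ and equals $M+1$ elsewhere. The point $y$ has $y_{hj}=a_{hj}+1$ for all $h$ and equals $-M$ elsewhere. For $c$ with entries in $[-M,M]$, the set $I_c$ violates this implication exactly when

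$$c\ge a\ \text{ on row } i\qquad\text{and}\qquad c\le a\ \text{ on column } j. \tag{3}$$

In particular $I_a$ violates it. By Lemma 6.2, every $k\times m$ formula therefore violates an item of $Q$.

Now suppose that $c$ is balanced and satisfies (3). Writing $\mathrm{row}_i$ and $\mathrm{col}_j$ for the means, we get

$$\bar c=\mathrm{row}_i(c)\ \ge\ \mathrm{row}_i(a)\ \ge\ \bar a\ \ge\ \mathrm{col}_j(a)\ \ge\ \mathrm{col}_j(c)=\bar c .$$

Equality holds throughout, so by (3) the matrix $c$ agrees with $a$ on row $i$ and column $j$. Thus each item of $Q$ is violated by $I_c$ for at most $w$ balanced matrices $c$.

Lemma 5.1 gives $L/(2w)$ rounds. This is $\Omega(M^{k+m-2})$, because

$$(k-1)(m-1)+1-(k-2)(m-2)=k+m-2.\qquad∎$$

## 7. Conclusions

The optimal rate of ICE-learning for an octagonal DNF template is governed by the largest staircase in the template. One consistent learner attains the optimal exponent for all templates at once. For $k\times m$ templates with $k,m\ge2$ and $n\ge km$, requiring the answer to fit the template raises that exponent by $\max(k,m)-2$.

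Some questions remain open. For $n/2<d\le n$ we have determined the exponent of $M$, but not the optimal dependence on $n$. Parts (b) and (c) of Theorem 6.1 differ by a logarithmic factor. Our learner may produce invariants whose size is comparable to its round bound, and we do not know how rounds trade against size between this extreme and the template itself. All our results are worst-case bounds, and we have not evaluated the learner experimentally.

## References

[1] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[2] A. Beimel and E. Kushilevitz. Learning boxes in high dimension. *Algorithmica*, 22, 1998.

[3] N. H. Bshouty, P. W. Goldberg, S. A. Goldman, and H. D. Mathias. Exact learning of discretized geometric concepts. *SIAM J. Comput.*, 28(2):674–699, 1998.

[4] P. Ezudheen, D. Neider, D. D'Souza, P. Garg, and P. Madhusudan. Horn-ICE learning for synthesizing invariants and contracts. In *OOPSLA*, 2018.

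[5] Y. M. Y. Feldman, N. Immerman, M. Sagiv, and S. Shoham. Complexity and information in invariant inference. In *POPL*, 2020. arXiv:1910.12256.

[6] Y. M. Y. Feldman, M. Sagiv, S. Shoham, and J. R. Wilcox. Learning the boundary of inductive invariants. In *POPL*, 2021. arXiv:2008.09909.

[7] Y. M. Y. Feldman and S. Shoham. Invariant inference with provable complexity from the monotone theory. In *SAS*, 2022. arXiv:2208.07451.

[8] C. Flanagan and K. R. M. Leino. Houdini, an annotation assistant for ESC/Java. In *FME*, 2001.

[9] P. Garg, C. Löding, P. Madhusudan, and D. Neider. ICE: A robust learning framework for synthesizing invariants. Manuscript, whose numbering we follow. Conference version in *CAV*, 2014.

[10] P. Garg, D. Neider, P. Madhusudan, and D. Roth. Learning invariants using decision trees and implication counterexamples. In *POPL*, 2016.

[11] W. Hodges. Encoding orders and trees in binary relations. *Mathematika*, 28, 1981.

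[12] S. K. Lahiri and S. Qadeer. Complexity and algorithms for monomial and clausal predicate abstraction. In *CADE*, 2009.

[13] C. Löding, P. Madhusudan, and D. Neider. Abstract learning frameworks for synthesis. In *TACAS*, 2016.

[14] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[15] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *J. ACM*, 35(4):965–984, 1988.
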